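# Frank-Wolfe Dominant Set Clustering Finds Density Modes Exactly When the Shift Outgrows log n

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which cluster the standard, pairwise and away-steps Frank-Wolfe algorithms for Dominant Set Clustering return when they start at one object of a large random sample. The objects are drawn from a smooth density on $\mathbb R^d$, and similarity is a shift $\beta$ minus half the squared distance. For all three algorithms, a run started near a mode reaches it if and only if $\beta/\log n\to\infty$. If $\beta=o(\log n)$, the run asymptotically stays where it started. If $\beta\sim\kappa\log n$, it ends at distance of order $\kappa^{-1/2}$ from the mode for large $\kappa$. In this window we determine exactly the region that the dominant sets fill, and we show that for $d\ge2$ the algorithms pass through its outer part without being trapped.

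## 1 Introduction

Dominant Set Clustering (DSC) defines a cluster as the support of a strict local maximizer of $\mathbf x^T\mathbf A\mathbf x$ on the simplex, where $\mathbf A$ is a similarity matrix with zero diagonal [2]. Adding a constant shift to the off-diagonal entries enlarges the clusters [3]. Johnell and Haghir Chehreghani [1] solve this problem with standard (FW), pairwise (PFW) and away-steps (AFW) Frank-Wolfe algorithms. The last of these coincides with the infection and immunization dynamics of [4]. Unlike replicator dynamics, these algorithms can start at a vertex of the simplex, that is, at a single object. The experiments in [1] use such starts with a hand-chosen shift, and launch several of them in parallel on samples from Gaussian mixtures.

The theory of these algorithms concerns stationarity and support identification for a fixed matrix [1, 6, 7]. It does not say how the output relates to the distribution that produced the data. Dominant sets have been described as the modes of a graph, by analogy with mean shift [5], but we know of no large-sample result that supports the analogy. Work on random standard quadratic problems, such as [8], assumes independent matrix entries and so involves no underlying density.

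In this paper we ask whether a run started at one object travels to a mode of the density, and how large the shift must be for this to happen. The zero diagonal turns out to act as a smoothing penalty, with a bandwidth $h$ given by $nh^{d+2}=\beta$. For a constant shift, the sampling noise in the gradient is then as large as the signal, however large the sample. We show that the transition to consistency occurs when $\beta$ is of order $\log n$.

The main difficulty is that a run moves in $n$ dimensions by discontinuous greedy choices, and is not a gradient method for any density estimate. Standard FW never even removes an object that it has left behind. We therefore work with two properties shared by the three algorithms: moving the cluster forces a definite gain in the objective, and a run never depends on objects far from its path.

## 2 Dominant Set Clustering of Sampled Data

Let $\rho$ be a $C^2$ probability density on $\mathbb R^d$ that tends to zero at infinity, and let $p_1,\dots,p_n$ be independent samples from it. The starting object $p_0$ has a fixed position with $\rho(p_0)>0$. This amounts to conditioning on one point of a sample of size $n+1$. The similarities are

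$$a_{ij}=\beta-\tfrac12|p_i-p_j|^2\quad(i\ne j),\qquad a_{ii}=0. \tag{1}$$

This is the construction $\max(\mathbf D)-\mathbf D$ of [1], followed by a shift, with $\mathbf D$ the halved squared distances. The cosine similarity of unit vectors has the same form. Our proofs do not need the entries to be nonnegative.

We assume that $\beta=\beta_n$ satisfies

$$\beta\ge1,\qquad h:=(\beta/n)^{1/(d+2)}=o(1/\log n),\qquad \beta/\log n\to\kappa\in[0,\infty]. \tag{2}$$

Any positive lower bound on $\beta$ reduces to $\beta\ge 1$ by rescaling the points. We write *w.h.p.* for "with probability tending to one".

Let $f(\mathbf x)=\mathbf x^T\mathbf A\mathbf x$ on the simplex $\Delta$. A *dominant set* is the support of a strict local maximizer of $f$. Define the *centre* $\mu(\mathbf x)=\sum_i x_ip_i$ and the variance $V(\mathbf x)=\sum_i x_i|p_i-\mu|^2$. Maximizing $f$ is the same as minimizing the *energy*

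$$E(\mathbf x)=\beta-f(\mathbf x)=\beta|\mathbf x|^2+V(\mathbf x).$$

**Reduction to the centre.** For $y\in\mathbb R^d$, put

$$G(\mathbf x,y)=\beta|\mathbf x|^2+\sum_i x_i|p_i-y|^2,\qquad W(y)=\min_{\mathbf x\in\Delta}G(\mathbf x,y).$$

Let $R(y)>0$ be the number for which the weights $\xi_i(y)=(R(y)^2-|p_i-y|^2)_+/(2\beta)$ sum to one. The function $W$ is a penalized relative of the distance to a measure [16]. Weights of this shape, and the exponent $1/(d+2)$, also occur in quadratically regularized optimal transport [15]. All proofs are in the appendix.

**Lemma 1.** *The function $W$ is $C^1$, and*

$$W(y)=R(y)^2-\beta|\boldsymbol\xi(y)|^2,\qquad \nabla W(y)=2\sum_i\xi_i(y)(y-p_i).$$

*Every stationary point $\mathbf x$ of $f$ on $\Delta$ satisfies $\mathbf x=\boldsymbol\xi(\mu)$ and $\nabla W(\mu)=0$. Almost surely, every local minimizer of $W$ is the centre of a dominant set.*

**Approximation of $W$.** Fix a compact set $\Omega\subset\{\rho>0\}$. The constants $c,C>0$ depend only on $d,\rho,\Omega$ unless stated otherwise, and $n$ is large. Lemmas 2–9 are stated for a Poisson sample of intensity $n\rho$. The appendix explains why the theorems then hold for a sample of fixed size.

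With $\omega$ the volume of the unit ball, define

$$r(y)=h\Big(\frac{d+2}{\omega\rho(y)}\Big)^{1/(d+2)},\qquad w=\frac{d+2}{d+4}\,r^2,\qquad \bar R=2\max_\Omega r .$$

Thus $w/h^2$ is a fixed decreasing function of $\rho$, and $\bar R/h$ is a constant. Replacing $R$ by $r$ in Lemma 1 gives

$$X(y)=r^2-\frac1{4\beta}\sum_{i\ge1}(r^2-|p_i-y|^2)_+^2,\qquad Y(y)=\frac1\beta\sum_{i\ge1}(y-p_i)(r^2-|p_i-y|^2)_+ .$$

Both depend only on the sample in the ball $B(y,r(y))$. Adding sample points can only lower $X$.

**Lemma 2.** *Let $\zeta=h\sqrt{\log n}$. With probability $1-O(n^{-2})$ the following hold uniformly in $y\in\Omega$, in which case we call the sample* regular.

*(a) $R=r(1+O(\zeta))$, $\;W=w+O(\zeta h^2)$, $\;W=X+o(h^3)$ and $\nabla W=Y+o(h^2)$.*

*(b) The ball $B(y,R(y))$ contains $(1+O(\zeta))\,\omega n\rho r^d$ objects, whose unweighted mean is $y+O(\zeta h)$.*

*(c) Let $S$ be a ball or spherical shell about $y$ of radius at most $\bar R+h$, possibly intersected with a half-space. If $\operatorname{vol}S\ge h^{d+1}$, then $S$ contains between $cn\operatorname{vol}S$ and $Cn\operatorname{vol}S$ objects.*

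For $z\in\Omega$ and a fixed bounded function $\psi$ of compact support, let $\mathbb P_\psi$ be the law of a Poisson sample of intensity $n\rho(p)\big(1+h\psi((p-z)/h)\big)$. Put $k_z(v)=(r(z)^2/h^2-|v|^2)_+^2$.

**Lemma 3.** *The following hold uniformly in $z\in\Omega$.*

*(a) For bounded $u$, $\;\mathbb E_\psi X(z+hu)=w(z+hu)-\tfrac14h^3\rho(z)(k_z*\psi)(u)+O(h^4)$.*

*(b) $\mathbb EY=\nabla w+O(h^3)$ and $\operatorname{Cov}Y=\varsigma^2(I+o(1))$, where*

$$\varsigma^2=\frac{8r^4}{(d+4)(d+6)\beta},\qquad \frac{|\nabla w|^2}{2\varsigma^2}=\frac{(d+6)\beta}{4(d+4)}|\nabla\log\rho|^2 . \tag{3}$$

*(c) Consider $\sqrt\beta\,h^{-3}(X-\mathbb E_\psi X)(z+hu)$ and $\sqrt\beta\,h^{-2}(Y-\mathbb E_\psi Y)(z+hu)$ as functions of $u$ on a unit cube. Under $\mathbb P_\psi$, their suprema and their Hölder constants of any order less than one have bounded moments of every order. For large $n$ the bounds do not depend on $\psi$.*

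*(d) For every event $B$,*

$$\mathbb P(B)\ge\exp\Big(-\frac{(\frac12+o(1))\beta\rho(z)\int\psi^2+\log2}{\mathbb P_\psi(B)}\Big).$$

## 3 Frank-Wolfe for Sampled Data

**Algorithms.** At a point $\mathbf x$ with centre $\mu$, put

$$\varphi_i=2\beta x_i+|p_i-\mu|^2,\qquad L=\min_i\varphi_i,\qquad \bar\varphi=\sum_ix_i\varphi_i=2E-V,$$

$$g=\bar\varphi-L,\qquad \Gamma=\max_{j:\,x_j>0}\varphi_j-L .$$

Along directions in the simplex, $\varphi$ is the gradient of $E$, so $g$ is the Frank-Wolfe gap. Let $i$ and $j$ attain the minimum and the maximum above, with ties broken by the lexicographic order of the positions. The algorithms of [1] use exact line search in the following directions.

- FW uses $\mathbf e_i-\mathbf x$.
- PFW uses $\mathbf e_i-\mathbf e_j$.
- AFW uses $\mathbf e_i-\mathbf x$ if $g\ge\Gamma-g$, and the away direction $\mathbf x-\mathbf e_j$ otherwise.

A *run* is the sequence $(\mathbf x_t)_{t\ge0}$ produced from $\mathbf x_0=\mathbf e_0$ by any one of the three. It stays constant if it reaches a stationary point. We write $\mu_t$ and $E_t$ for its centre and energy, and we say that the run is wherever $\mu_t$ is.

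Fix $0<\lambda<\rho(p_0)$, and let $\mathcal C$ be the component of $\{\rho\ge\lambda\}$ that contains $p_0$. Whenever we discuss a run, $\Omega$ is a compact neighbourhood of $\mathcal C$.

**Warm-up.** A run first grows a cluster around $p_0$. After that its energy measures the density at its centre.

**Lemma 4.** *For a regular sample, the run stays in $\mathcal C$. There is a time $t_0$ such that $\sum_{t<t_0}|\mu_{t+1}-\mu_t|=O(h\log n)$ and, for all $t\ge t_0$,*

$$E_t=w(\mu_t)+O(\zeta h^2),\qquad |\mu_{t+1}-\mu_t|=O(h^{3/2}).$$

**Cost of moving.** The next lemma takes the place of an angle condition between the steps and $-\nabla W$.

**Lemma 5.** *For every $\eta>0$ there is $c_\eta>0$ such that the following holds for every fixed $\epsilon>0$ and every regular sample. If $t_0\le s<t$, $\;|\mu_t-\mu_s|\ge\eta h$, and $|\nabla W(\mu_u)|\ge\epsilon h^2$ for $s\le u<t$, then*

$$E_s-E_t\ge c_\eta\,\epsilon h^3 .$$

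**Locality.** We call the points of $h\mathbb Z^d$ *sites*. The run *visits* the site $z$ when $\mu_t$ lies in its cube $z+[0,h)^d$. Given a compact set $\mathcal K\subset\mathcal C$ and an integer $N$, the *stopped run* ends as soon as it leaves $\mathcal K$, has $R(\mu_t)>\bar R$, or has visited $N$ sites.

**Lemma 6.** *Let $K\ge1$. For each site $z$, let $D_z$ be an event of probability at most $\delta$ that is determined by the sample in $B(z,Kh)$. The expected number of sites $z$ that the stopped run visits and at which $D_z$ holds is at most $CK^d\delta N$.*

## 4 Analysis of Consistency

For mean shift and related hill-climbing methods, convergence to the mode of the correct basin is known when the amount of smoothing is sufficiently large [9, 10, 11]. These results give sufficient conditions, and they do not apply to a Frank-Wolfe run. For kernel estimates with little smoothing, the expected number of spurious modes is studied in [12, 13, 14] through the signal-to-noise ratio of the gradient. The ratio (3) plays the same role here, and Theorem 1 is a high-probability counterpart of that work for dominant sets. Theorems 2 and 3 address a further question, namely whether a run actually falls into one of the spurious solutions.

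With the convention $\infty\cdot0=0$, define on $\{\rho>0\}$

$$J(y)=\kappa\,\frac{(d+2)(d+6)}{4(d+4)}\,|\nabla\log\rho(y)|^2 .$$

For finite $\kappa$, the ratio (3) equals $(J+o(1))\log(1/h)$. Informally, a cube contains a stationary centre with probability about $h^{J}$. A fixed region has about $h^{-d}$ cubes, but we show that a run visits only $O(1/h)$ of them. This leads to the two thresholds $J=d$ and $J=1$.

**Lemma 7.** *Suppose that $J>j>0$ on a compact set $\mathcal K$. There are $\epsilon>0$ and $j'>j$ such that, for every cube meeting $\mathcal K$, the probability that $|Y|\le\epsilon h^2$ somewhere in the cube is at most $h^{j'}$.*

In the next two lemmas, $\mathcal K\subset\mathcal C$ is compact, contains $p_0$, and contains no critical point of $\rho$.

**Lemma 8.** *For every $\delta>0$ there is $c_\delta>0$, depending also on $\mathcal K$, such that for every fixed $\ell>0$ the following has probability at least $1-\delta-o(1)$. If the run visits at least $\ell/h$ sites before leaving $\mathcal K$, then it reaches $\{\rho\ge\rho(p_0)+c_\delta\ell\}$ before leaving $\mathcal K$.*

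**Lemma 9.** *Let $\rho(p_0)<\lambda_1<\lambda_2$, and suppose that $\sigma h^2\le|\nabla w|\le M\sigma h^2$ on $\mathcal K\cap\{\lambda_1\le\rho\le\lambda_2\}$. There is $c_*>0$, depending only on $M,d,\rho,\Omega$, such that if $\kappa\sigma^2<c_*$, then w.h.p. the run does not reach $\{\rho\ge\lambda_2\}$ before leaving $\mathcal K$.*

We now state the main results. They assume (1) and (2), and those about runs hold for each of FW, PFW and AFW.

**Theorem 1 (size and position of dominant sets).** *Let $\Omega\subset\{\rho>0\}$ be compact.*

*(a) W.h.p. every dominant set with centre $\mu\in\Omega$ consists of the objects in a ball about $\mu$ of radius $(1+o(1))r(\mu)$. Its size is*

$$(1+o(1))\,\big(\omega n\rho(\mu)\big)^{2/(d+2)}\big((d+2)\beta\big)^{d/(d+2)} .$$

*(b) If $J>d$ on $\Omega$, then w.h.p. no stationary point has its centre in $\Omega$.*

*(c) Let $\kappa<\infty$, $\;\epsilon>0$ and $J(y)<d-\epsilon$. Then w.h.p. any given neighbourhood of $y$ contains the centres of at least $h^{J(y)-d+\epsilon}$ pairwise disjoint dominant sets.*

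**Theorem 2 (climbing).** *Let $\epsilon>0$, and let $U$ be an open set containing $\{J\le1\}$. W.h.p. the run stays in $\mathcal C$, satisfies $\rho(\mu_t)\ge\rho(\mu_s)-\epsilon$ for all $s\le t$, and enters $U$.*

We say that $p_0$ *lies below the mode* $y^*$ if $p_0\ne y^*$ and, for some choice of $\lambda$, the point $y^*$ is the only critical point of $\rho$ in $\mathcal C$ and has a nonsingular Hessian. Every other point close enough to a nondegenerate mode lies below it.

**Theorem 3 (trapping).**

*(a) If $\kappa=0$ and $\nabla\rho(p_0)\ne0$, then $\sup_t|\mu_t-p_0|\to0$ in probability.*

*(b) If $p_0$ lies below the mode $y^*$ and $0<\kappa<\infty$, then w.h.p.*

$$c\min(1,\kappa^{-1/2})\le\inf_t|\mu_t-y^*|\le\limsup_{t\to\infty}|\mu_t-y^*|\le C\kappa^{-1/2},$$

*where $c$ and $C$ depend only on $\rho$ and $p_0$.*

Theorems 2 and 3 together answer our question.

**Corollary 1.** *Let $p_0$ lie below the mode $y^*$. Then $\limsup_{t\to\infty}|\mu_t-y^*|\to0$ in probability if and only if $\beta/\log n\to\infty$.*

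**Gaussian data.** Take a standard Gaussian sample in the plane, and let $\mathbf A$ be $\max(\mathbf D)-\mathbf D$ plus any constant shift off the diagonal, with $D_{ij}=\frac12|p_i-p_j|^2$. The sample has diameter $(2+o(1))\sqrt{2\log n}$, so $\beta/\log n\to4$. This construction therefore lands exactly in the critical window, with $J(y)=\frac{16}3|y|^2$. Here $\beta$ is random, which the appendix shows to be harmless.

Within any bounded region, the centres of the dominant sets fill the disc of radius $\sqrt{3/8}\approx0.61$ and avoid its exterior. Each of these sets has $\Theta(\sqrt{n\log n})$ objects. A run started outside the disc passes through its outer part and gets within $\sqrt3/4+o(1)\approx0.43$ of the mode. It nevertheless stays a fixed positive distance from the mode forever.

**Multi-start.** Let $\kappa=0$, and suppose that $\nabla\rho\neq0$ almost everywhere on $\{\rho>0\}$. A run only selects objects within $\bar R$ of its path. By Theorem 3(a), any fixed number of uniformly sampled vertex starts therefore return pairwise disjoint supports w.h.p., even when $\rho$ has a single mode. In this regime, finding many non-overlapping clusters in one pass says nothing about the number of modes.

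## 5 Conclusion

We determined how the shift must grow for vertex-started Frank-Wolfe algorithms to find density modes, and the answer is the same for all three variants. At the critical scale $\log n$, dominant sets fill $\{J<d\}$ and avoid $\{J>d\}$, while a run continues at least until $J$ has fallen to about $1$. We have not shown that the constant $1$ is optimal: Theorem 3 matches it only up to a constant factor. We have also not identified which mode is reached from a start that lies below a saddle. Unsquared distances and data on a sphere, both used in [1], are outside our model.

## Appendix – Proofs

### Conventions

By passing to subsequences, we assume that $\beta$ either tends to infinity or has a finite limit.

It suffices to prove the theorems for Poisson samples. Regularity, and for regular samples each conclusion, is determined up to null sets by the sample in a compact neighbourhood $\Omega'\subset\{\rho>0\}$ of $\Omega$. This set has mass $q<1$. On $\Omega'$, the likelihood ratio of the fixed-size sample to the Poisson sample, at a configuration of $k$ points, is

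$$\frac{\mathbb P(\mathrm{Poi}(n(1-q))=n-k)}{\mathbb P(\mathrm{Poi}(n)=n)}=O(1).$$

Hence events of vanishing probability transfer to the fixed-size sample.

In the Gaussian example, $\beta$ is w.h.p. determined by the points outside a large ball whose interior contains $\Omega'$. In the Poisson model these points are independent of those in $\Omega'$, so we may condition on them. The two regions together still have mass less than one, so the same transfer applies.

### Proof of Lemma 1

The function $G(\cdot,y)$ is strictly convex, and its optimality conditions give the minimizer $\boldsymbol\xi(y)$. Substitution gives the formula for $W$, and Danskin's theorem gives the formula for $\nabla W$.

On $\Delta$ we have $G(\mathbf x,y)=E(\mathbf x)+|\mu(\mathbf x)-y|^2$. Thus $E$ and $G(\cdot,\mu(\mathbf x))$ have the same directional derivatives at $\mathbf x$. A stationary point therefore equals $\boldsymbol\xi(\mu)$, and then $\nabla W(\mu)=0$.

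If $y$ is a local minimizer of $W$, then $\mu(\boldsymbol\xi(y))=y$. For $\mathbf x$ near $\boldsymbol\xi(y)$,

$$E(\mathbf x)\ge W(\mu(\mathbf x))\ge W(y)=E(\boldsymbol\xi(y)).$$

For each support, the stationarity equations form a linear system. Its determinant is a polynomial in the sample points, and it is nonzero when they all equal $p_0$. So almost surely there are finitely many stationary points, and every local maximizer of $f$ is strict. ∎

### Proofs of Lemmas 2 and 3

We use $nh^d=\beta/h^2$, $\;\omega n\rho r^{d+2}=(d+2)\beta$, and the following integrals over the unit ball:

$$\int(1-|u|^2)=\frac{2\omega}{d+2},\qquad \int(1-|u|^2)^2=\frac{8\omega}{(d+2)(d+4)},$$

$$\int u_1^2(1-|u|^2)=\frac{2\omega}{(d+2)(d+4)},\qquad \int u_1^2(1-|u|^2)^2=\frac{8\omega}{(d+2)(d+4)(d+6)}.$$

*Lemma 3.* Note that $\nabla w=-2r^2\nabla\log\rho/(d+4)$. Parts (a) and (b) follow from these integrals by expanding $\rho$ to first order, with remainder $O(h^2)$.

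Each function in (c) is $(nh^d)^{-1/2}$ times a centred Poisson sum. Its summand is bounded, Lipschitz in $u$, and supported on a set of volume $O(h^d)$. Rosenthal's inequality bounds the $q$-th moment of a value by $C_q$, and that of an increment by $C_q|u-u'|^q$. Kolmogorov's continuity criterion then gives (c).

The relative entropy of $\mathbb P_\psi$ with respect to $\mathbb P$ is

$$\mathrm{KL}=\int n\rho\,\big[(1+h\psi)\log(1+h\psi)-h\psi\big]\,dp=(\tfrac12+o(1))\,\beta\rho(z)\int\psi^2 ,$$

where $\psi$ is evaluated at $(p-z)/h$ in the first integral. Part (d) is the standard inequality $\mathbb P_\psi(B)\log(1/\mathbb P(B))\le \mathrm{KL}+\log2$.

*Lemma 2.* For $y\in\Omega$ and $l\le Ch^2$, consider the sums over the sample of

$$\mathbf 1\{|p-y|^2\le l\},\quad (p-y)\mathbf 1\{|p-y|^2\le l\},\quad (l-|p-y|^2)_+,\quad (l-|p-y|^2)_+^2 .$$

Apply Bernstein's inequality on a polynomially fine net of parameters, squeezing each ball between two balls of the net. With probability $1-O(n^{-2})$, every such sum differs from its mean by at most $C\sqrt{nh^d\log n}\le C\zeta nh^d$ times the natural bound on its summand, namely $1$, $h$, $h^2$ or $h^4$. The same argument gives (c), because $nh^{d+1}\ge n^{1/(d+2)}$. The object $p_0$ is absorbed in the error terms.

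In particular,

$$S(l):=\frac1{2\beta}\sum_i(l-|p_i-y|^2)_+=(l/r^2)^{(d+2)/2}+O(\zeta).$$

Since $S(R^2)=1$, we get $R^2=r^2(1+O(\zeta))$. The second sum in the list is $O(\zeta nh^{d+1})$, and (b) follows. We also get $X=w+O(\zeta h^2)$. Up to the contribution of $p_0$,

$$W-X=\int_{r^2}^{R^2}(1-S(l))\,dl=O(\zeta^2h^2),$$

$$\nabla W-Y=\frac1\beta\int_{r^2}^{R^2}\sum_i(y-p_i)\mathbf 1\{|p_i-y|^2\le l\}\,dl=O(\zeta^2h).$$

By (2), $\zeta^2=o(h)$, which proves (a). ∎

### Proof of Lemma 4

*Basic inequalities.* We have $x_i\ge(L-|p_i-\mu|^2)_+/(2\beta)$ for all $i$. Summing over $i$ gives $L\le R(\mu)^2$. Hence every minimizer $i$ of $\varphi$ satisfies

$$|p_i-\mu|^2\le L\le R(\mu)^2 . \tag{4}$$

Let $e=E-W(\mu)$ be the *excess* energy. Convexity of $G(\cdot,\mu)$ gives $0\le e\le g\le\Gamma$.

An exact line search on a quadratic, with initial slope $-s$ and step $\gamma$, lowers it by at least $\gamma s/2$. The slope $s$ is $g$ for FW, $\Gamma$ for PFW, and at least $\Gamma/2$ for AFW. The centre moves by at most $\gamma R$, $\;2\gamma\sqrt{R^2+\Gamma}$ and $\gamma\sqrt{R^2+\Gamma}$, respectively. While $\mu_t\in\Omega$, all three algorithms therefore satisfy

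$$E_t-E_{t+1}\ge\frac{e_t}{4\sqrt{\bar R^2+e_t}}\,|\mu_{t+1}-\mu_t| . \tag{5}$$

For PFW and AFW, (5) also holds with $\Gamma_t$ in place of $e_t$.

As in [1, 6], $\liminf_tg_t=0$. Indeed, an untruncated step gains at least a multiple of $g_t^2$. A truncated step shrinks the support or permutes the weights while $f$ strictly increases, so only finitely many such steps occur in a row.

All estimates below hold while $\mu_t\in\Omega$. They show by induction that the run never leaves $\mathcal C$.

*First phase.* Let $t_1$ be the first time at which $E_t\le2\bar R^2$ or AFW selects an away step. For $t<t_1$ we have $W(\mu_t)\le\bar R^2$, so $g_t\ge E_t/2$ and $E_{t+1}\le(1-\gamma_t/4)E_t$. As $E_0=\beta$, we obtain $\sum_{t<t_1}\gamma_t=O(\log n)$.

For FW and AFW, (4) now bounds the path length by $O(h\log n)$. For PFW,

$$V_{t+1}\le V_t+\gamma_t\big(\bar R^2-|p_{j_t}-\mu_t|^2\big),\qquad V_0=0 .$$

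Thus $\sum\gamma_t|p_{j_t}-\mu_t|^2\le\bar R^2\sum\gamma_t$, and Cauchy–Schwarz gives the same bound on the length.

We claim that $E_{t_1}=O(h^2\log^2n)$. Only the case of a first away step needs proof. Steps in the FW direction preserve the inequalities $\beta x_j\le E$ for all $j$, which hold at the start. To see this, note that $\gamma<1$, because every vertex has energy $\beta$. The line search therefore ends with $\varphi_i=\bar\varphi\le2E$, which handles the selected coordinate. The other weights are multiplied by $1-\gamma$, while the new energy is $E-\gamma g/2\ge(1-\gamma)E$.

An away step requires $\varphi_j>2\bar\varphi-L$. Combined with $\beta x_j\le E$, this gives

$$2E<|p_j-\mu|^2+2V+L .$$

The support lies within $O(h\log n)$ of $p_0$, so the claim follows.

*Step lengths.* From $t_1$ on, every weight is at most $\sqrt{E_t/\beta}=o(1)$. A step that adds weight to $i$ has $\gamma$ at most the new value of $x_i$. A step that takes weight from $j$ has $\gamma\le2x_j$. Since $x_j|p_j-\mu|\le\sqrt{x_jE}$,

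$$|\mu_{t+1}-\mu_t|\le C\big(h\sqrt{E_t}+E_t^{3/4}\big). \tag{6}$$

*Second phase.* Choose $C_0$ such that $|W-w|\le C_0\zeta h^2$ and $|\nabla w|\le C_0h^2$ on $\Omega$. Put $u_t=E_t-w(\mu_t)$. If $u_t\ge2C_0\zeta h^2$, then $e_t\ge u_t/2$. Since $\zeta/h\to\infty$, the factor in (5) then exceeds $2C_0h^2$, and so

$$u_t-u_{t+1}\ge\frac{c\,u_t}{h+\sqrt{u_t}}\,|\mu_{t+1}-\mu_t| . \tag{7}$$

Let $t_0$ be the first $t\ge t_1$ with $u_t<2C_0\zeta h^2$. It is finite because $\liminf e_t=0$. By (7), and by (6) for the last step, the path from $t_1$ to $t_0$ has length at most

$$C\int_{h^3}^{E_{t_1}}\frac{h+\sqrt u}{u}\,du+O(h\log n)=O(h\log n).$$

After $t_0$ we have $E_t=O(h^2)$, so (6) gives steps of length $O(h^{3/2})$. The quantity $u_t$ can increase only when it is below $2C_0\zeta h^2$, and then only by $o(h^3)$. Also $u_t\ge-C_0\zeta h^2$. Hence $u_t=O(\zeta h^2)$.

Finally, $E_t$ is nonincreasing, so

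$$\rho(\mu_t)\ge\rho(\mu_s)-o(1)\qquad\text{for all }s\le t. \tag{8}$$

The polygonal path of the run therefore stays in $\{\rho>\lambda\}$, and hence in $\mathcal C$. ∎

### Proof of Lemma 5

Since $\sum_i x_i(p_i-\mu)=0$, Lemma 1 gives

$$\nabla W(\mu)=2\sum_i(x_i-\xi_i(\mu))(p_i-\mu). \tag{9}$$

*PFW and AFW.* If $\Gamma\ge h^2$, then by (5) the energy falls by at least $ch\ge\epsilon h^2$ per unit length. Suppose that $\Gamma<h^2$. Each $2\beta x_i$ lies between $(L-|p_i-\mu|^2)_+$ and $(L+\Gamma-|p_i-\mu|^2)_+$. Summing gives $L\le R^2\le L+\Gamma$, so $2\beta\xi_i$ lies in the same interval.

By (9) and Lemma 2(c), $|\nabla W|\le Cnh^d(\Gamma/\beta)h=C\Gamma/h$. So (5) gives a fall of at least $c\epsilon h^2$ per unit length, as required.

*FW.* We prove two claims, for a small constant $a_0\le1$, all $a\ge h^{3/4}$, and times after $t_0$.

**Claim 1.** *If $a\le a_0$ and $g\le a^3h^2$, then $R^2-L\le Ca^2h^2$ and $|\nabla W(\mu)|\le Ca^2h$.*

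We have $L=\bar\varphi-g\ge W-g\ge ch^2$. Put $b_i=(L-|p_i-\mu|^2)_+/(2\beta)$ and $z_i=x_i-b_i\ge0$. Separating the cases $b_i>0$ and $b_i=0$ gives

$$g=\sum_iz_i\Big(2\beta z_i+\big|L-|p_i-\mu|^2\big|\Big).$$

The shell $\big|L-|p-\mu|^2\big|\le ah^2$ contains at most $Ca\beta/h^2$ objects. Using Cauchy–Schwarz inside this shell and the second term outside it,

$$Z:=\sum_iz_i\le\sqrt{\frac{Ca\beta}{h^2}\cdot\frac g{2\beta}}+\frac g{ah^2}\le Ca^2 .$$

We also have $\xi_i\ge b_i$ and $Z=\sum_i(\xi_i-b_i)\ge c(R^2-L)/h^2$, which gives the first bound. For the second, use $|p_i-\mu|\le R+(|p_i-\mu|^2-L)_+/R$ in (9) to get $\frac12|\nabla W|\le2RZ+g/R$.

**Claim 2.** *If $s<t$, $\;\sum_{s\le u<t}\gamma_u\le1$ and $g_s,g_t\le a^3h^2$, then $|\mu_t-\mu_s|\le Cah$.*

The idea is that fast motion leaves weight behind, and this weight keeps the gap large. Write $|\mu_t-\mu_s|=vh$, so that $v\le\bar R/h$. We may assume that $a\le a_0$ and that $v/a$ exceeds a large constant. All step sizes are $o(1)$, so $\mathbf x_t\ge\mathbf x_s/3$ coordinatewise.

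Let $q_s(p)=R(\mu_s)^2-|p-\mu_s|^2$, and define $q_t$ likewise. The function $q_s-q_t$ is affine with gradient $2(\mu_s-\mu_t)$. Because $\sum_i q_s(p_i)_+=\sum_i q_t(p_i)_+$, its average over the objects with $q_s>0$ is nonnegative. By Lemma 2(b), it follows that $q_s-q_t\ge4c_1vh^2$ on the half-space

$$\Pi=\{p:(p-\mu_s)\cdot(\mu_s-\mu_t)\ge vhR(\mu_s)/2\}.$$

Here we take the constant $c_1>0$ so small that $3c_1vh^2\le R(\mu_s)^2/2$.

By Lemma 2(c), at least $cv\beta/h^2$ objects of $\Pi$ satisfy $2c_1vh^2\le q_s\le3c_1vh^2$. By Claim 1, each of them has weight at least $c_1vh^2/(2\beta)$ at time $s$. At time $t$, each has $\varphi_i-L\ge-q_t(p_i)\ge c_1vh^2$. Therefore $g_t\ge cv^3h^2$, which gives $v\le Ca$.

*Combining the claims.* Let $\tau=\min(1/4,\ \eta h/(10\bar R))$. Cut the time interval of the lemma into windows in which the step sizes sum to between $\tau$ and $2\tau$, and a remainder in which they sum to less than $\tau$. In window $k$, choose a time at which the gap is smallest, and write this gap as $a_k^3h^2$.

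Claim 1, applied with $a$ a small multiple of $\sqrt{\epsilon h}$, shows that $a_k^2\ge c\epsilon h$. So the energy falls in window $k$ by at least

$$\tau a_k^3h^2/2\ge c\tau\epsilon h^3a_k .$$

Before the first chosen time and after the last, the centre moves by at most $5\tau\bar R\le\eta h/2$ in total. Between consecutive chosen times it moves by at most $C(a_k+a_{k+1})h$, by Claim 2. Hence $\sum_ka_k\ge c\eta$, and summing over the windows proves the lemma. ∎

### Proof of Lemma 6

The sample in the closed ball $B(\mu_t,\bar R)$ determines whether $R(\mu_t)\le\bar R$. If this holds, then by (4) that part of the sample and the current weighted support determine the next iterate.

Let $I_z$ be the event that the stopped run comes within $Kh+\bar R$ of $z$. By the previous paragraph, $I_z$ is determined by the sample outside $B(z,Kh)$, so it is independent of $D_z$. At most $CK^dN$ of the events $I_z$ occur, and a visit to $z$ implies $I_z$ once we enlarge $K$ to at least $\sqrt d$. The expectation is therefore at most $\delta\sum_z\mathbb P(I_z)\le CK^d\delta N$. ∎

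### Proof of Lemma 7

The summands of $Y$ are $O(h^3/\beta)$, while $\varsigma^2$ has order $h^4/\beta$. Bernstein's inequality in the direction of $\nabla w$ gives

$$\mathbb P\big(|Y(y)|\le2\epsilon h^2\big)\le\exp\Big(-(1-O(\epsilon)-o(1))\frac{|\nabla w|^2}{2\varsigma^2}\Big)\le h^{j''}$$

for some $j''>j$, if $\epsilon$ is small. This includes the case $\kappa=\infty$, since $\log(1/h)=O(\log n)$.

Fix a small $\nu>0$. By Lemma 3(c), the $\frac12$-Hölder constant of $h^{-2}(Y-\mathbb EY)$ on the rescaled cube exceeds $h^{-\nu}$ with probability smaller than any power of $h$. Otherwise it suffices to test a net of mesh $h^{3\nu}$ in the rescaled cube. This net has $O(h^{-3\nu d})$ points, and a union bound completes the proof. ∎

### Proof of Lemma 8

Given $\epsilon>0$ and $0<\eta\le\frac12$, call a site $z$ *slow* if $|Y|\le\epsilon h^2$ somewhere in the shell $\big||y-z|-2\sqrt d\,h\big|\le\eta h$.

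Suppose that the sample is regular and that the run visits $N'$ sites that are not slow between times $s\ge t_0$ and $t$. Except for $O(1)$ sites near $\mu_s$, it must cross the shell of each such site, in steps of length $o(h)$. On these shells $|\nabla W|\ge\epsilon h^2/2$, and every point lies in $O(1)$ shells. Lemma 5 gives

$$E_s-E_t\ge c\,c_\eta\,\epsilon h^3(N'-C). \tag{10}$$

We next show that slow sites near $\mathcal K$ can be made rare. If $\beta\to\infty$, take $\eta=\frac12$ and $\epsilon<\min_{\mathcal K}|\nabla w|/h^2$. By Lemma 3, a site is then slow with probability $o(1)$.

Now let $\beta$ have a finite limit. The central limit theorem and compactness give $\limsup_n\sup_y\mathbb P(|Y(y)|\le ah^2)=O(a^d)$. Fix $\theta\in(1-1/d,1)$ and put $\epsilon=\eta^\theta$. By Lemma 3(c), the $\theta$-Hölder constant of $h^{-2}(Y-\mathbb EY)$ near the rescaled shell is at most some $M_0$, except with a probability that we can make as small as we wish.

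Cover the rescaled shell by $O(\eta^{1-d})$ balls of radius $\eta$. If the Hölder bound holds and $z$ is slow, then $|Y|\le(M_0+2)\eta^\theta h^2$ at one of their centres. This has limiting probability $O(\eta^{1-d+\theta d})$, which tends to zero with $\eta$.

In both cases, apply Lemma 6 and Markov's inequality with $N=\lceil\ell/h\rceil$. For a suitable choice of $\epsilon$ and $\eta$, independent of $\ell$, the stopped run visits at most $N/4$ slow sites with probability at least $1-\delta$. Only $O(\log n)=o(N)$ sites are visited before $t_0$.

If the run visits $N$ sites before leaving $\mathcal K$, then by (10) its energy falls after $t_0$ by at least a fixed multiple of $\ell h^2$. Lemma 4 converts this into the stated increase of $\rho$. ∎

### Proof of Lemma 9

We show that a run which crosses the band $\{\lambda_1\le\rho\le\lambda_2\}$ has order $1/h$ opportunities to be enclosed. At each of them, a slight shortage of sample points in a region that it has not yet seen would trap it forever.

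Let $\mathcal A$ be the event that the sample is regular and the run reaches $\{\rho\ge\lambda_2\}$ before leaving $\mathcal K$. Fix $\delta>0$. By Lemma 8 with a large $\ell$, except with probability $\delta+o(1)$, the run visits fewer than $N=O(1/h)$ sites before leaving $\mathcal K$. In Steps 1–3 we work on $\mathcal A$ and assume this bound.

Let $w_1>w_2$ be the values of $w$ at densities $\lambda_1$ and $\lambda_2$. For a large constant $H$, put

$$D=H\sigma h^3,\qquad \theta_k=w_1-kD,\qquad m=\lfloor(w_1-w_2)/D\rfloor .$$

Then $m$ has order $1/h$. Let $T_k$ be the first time at which $w(\mu_t)\le\theta_k$, and let $z_k$ be the site visited at that time. By Lemma 4, for large $H$,

$$T_0>t_0,\qquad w(\mu_{T_k})=\theta_k-o(D),\qquad |w(z_k)-\theta_k|\le D/100,\qquad E_{T_0}-E_{T_m}\le2mD. \tag{11}$$

When $\beta\to\infty$, the constants $C_1,H,K$ below depend only on $M,d,\rho,\Omega$. When $\beta$ is bounded, they may depend on all the fixed data, including $\delta$.

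*Step 1: few sites are visited at most levels.* Between $T_0$ and $T_m$ the run visits at most $C_1Hm$ sites, where $C_1$ does not depend on $H$. For bounded $\beta$ this follows by choosing $C_1$ with $N\le C_1Hm$.

For $\beta\to\infty$, use (10) and (11) with $\epsilon=\sigma/2$ and $\eta=\frac12$. By (8), the sites in question have $|\nabla w|\ge(\sigma-o(1))h^2$. Each is therefore slow with probability $o(1)$, and by Lemma 6 w.h.p. only $o(m)$ slow ones are visited.

Let $\mathcal V_k$ be the set of sites $z$ visited between $T_0$ and $T_m$ that have $|w(z)-\theta_k|\le D$. A site belongs to at most three such sets. Hence $|\mathcal V_k|\le30C_1H$ for all but $m/10$ indices $k$.

*Step 2: an unseen wall.* For a site $z$ and an integer $j$, let

$$S=\{y:\big||y-z|-jh\big|\le h\}.$$

Its *front* is $S\cap\{w<w(z)+D/2\}$, and its *back* is the rest. Let $Q(z,j)$ be the closed $\bar R$-neighbourhood of the front.

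Suppose that $k\geq1$, $\;s\le T_k$, and $\mu_s$ is within $\bar R$ of $Q(z_k,j)$. For large $H$ this forces $\theta_k-o(D)\le w(\mu_s)\le\theta_k+\frac34D$. So $s\ge T_0$, and the site of $\mu_s$ belongs to $\mathcal V_k$. One site can account for only $C$ values of $j$.

Let $K\ge H$ be an integer that is a sufficiently large multiple of $C_1H$. Whenever $|\mathcal V_k|\le30C_1H$, there is then some $j\in[K,2K]$ such that the run stays more than $\bar R$ away from $Q(z_k,j)$ up to time $T_k$.

*Step 3: the energy is low at most levels.* Call $z$ *calm* if $|X-w|\le D/20$ on $B(z,3Kh)$. By Lemma 3, for every $q$ the probability that $z$ is not calm is at most

$$C_qK^d(H\sigma\sqrt\beta)^{-q}. \tag{12}$$

By Lemma 6, the expected number of visited sites that are not calm is at most $C_qK^{2d}(H\sigma\sqrt\beta)^{-q}N$. This is $o(m)$ if $\beta\to\infty$. For bounded $\beta$ it is $O(m/H)$, on taking $q=2d+2$. So for large $H$, except with probability $\delta+o(1)$, at most $m/10$ of the distinct sites $z_k$ fail to be calm.

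Suppose that $z_k$ is calm but $E_{T_k}>w(z_k)+D/4$. Consider the longest time interval ending at $T_k$ during which the run stays in $B(z_k,Hh/(40M))$. On this ball $w\le w(z_k)+D/20$, so the interval starts after $T_{k-1}$. Throughout the interval the excess is at least $D/8$, and the run covers a distance of at least $Hh/(80M)$.

By (5), the energy falls by at least $cHD/M$ during this interval. The intervals are disjoint for different $k$. By (11), this happens for at most $m/10$ indices when $H$ is large.

*Step 4: counting traps.* Consider pairs $(z,j)$ such that $K\le j\le2K$ and the cube of $z$ meets $\mathcal K\cap\{\lambda_1\le\rho\le\lambda_2\}$. For each pair define three events.

- $F$: at some time $t$ the run visits $z$ with $E_t\le w(z)+D/4$, and for all $s\le t$ we have $\mu_s\in\mathcal K$, $\;R(\mu_s)\le\bar R$ and $\operatorname{dist}(\mu_s,Q(z,j))>\bar R$.
- $B^{\rm back}$: $X\ge w(z)+D/3$ on the back.
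- $B^{\rm front}$: $X\ge w(z)+D/3$ on the front.

Calmness implies $B^{\rm back}$. Steps 1–3 therefore show that

$$\sum_{z,j}\mathbb P(F\cap B^{\rm back})\ge\big(\mathbb P(\mathcal A)-2\delta-o(1)\big)\,\frac m2 . \tag{13}$$

If all three events occur for a regular sample, then $W>E_t$ on the whole shell $S$. Later centres satisfy $W(\mu_u)\le E_u\le E_t$ and move in steps of length $o(h)$. The run thus stays in $B(z,2Kh)$ forever. For a given sample this can be true of only $O(K^{d+1})$ pairs. There are $O(n)$ pairs in all, and irregular samples have probability $O(n^{-2})$, so

$$\sum_{z,j}\mathbb P(F\cap B^{\rm back}\cap B^{\rm front})=O(1). \tag{14}$$

As in Lemma 6, the event $F$ is determined by the sample outside $Q(z,j)$. The event $B^{\rm front}$ is determined by the sample inside $Q(z,j)$. Both $B^{\rm back}$ and $B^{\rm front}$ are preserved by deleting points. The Harris–FKG inequality states that two such events are nonnegatively correlated under a Poisson law [17, Chapter 20]. Applying it conditionally on the sample outside $Q(z,j)$ gives

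$$\mathbb P(F\cap B^{\rm back}\cap B^{\rm front})\ge\mathbb P(B^{\rm front})\,\mathbb P(F\cap B^{\rm back}). \tag{15}$$

*Step 5: the probability of a wall.* On $S$ we have $|w-w(z)|\le6M\sigma Kh^3$. Take $\psi=-CM\sigma K$ on $B(0,3K)$ and $\psi=0$ elsewhere, with $C$ large. Lemma 3(a) gives $\mathbb E_\psi X\ge w(z)+D$ on $S$. The fluctuation bound behind (12) also holds under $\mathbb P_\psi$, so $\mathbb P_\psi(B^{\rm front})\ge\frac12$. By Lemma 3(d),

$$\mathbb P(B^{\rm front})\ge\tfrac14\exp\big(-CM^2K^{d+2}\sigma^2\beta\big).$$

For bounded $\beta$ the right side is bounded away from zero. Otherwise $\beta=((d+2)\kappa+o(1))\log(1/h)$, and the right side is at least $h^{1/2}$ provided that $\kappa\sigma^2<c_*$ for a suitable $c_*$.

Combining this with (13)–(15) gives

$$\mathbb P(\mathcal A)\le2\delta+o(1)+O(h^{-1/2}/m)=2\delta+o(1).$$

As $\delta$ was arbitrary, the lemma follows. ∎

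### Proof of Theorem 1

Part (a) follows from Lemmas 1 and 2. For (b), apply Lemma 7 with $j=d$ and take a union bound over $O(h^{-d})$ cubes. By Lemma 2(a), w.h.p. $\nabla W$ has no zero in $\Omega$.

For (c), write $k=k_y$ and $a=\nabla w(y)/h^2$, and evaluate $\rho$ at $y$. For $\nu>0$, take

$$\psi=\psi_0+\nu k,\qquad \psi_0(v)=\frac{(a\cdot v)\sqrt{k(v)}}{\rho\int v_1^2k(v)\,dv}.$$

By Lemma 3(a), $h^{-3}\mathbb E_\psi X(y+hu)$ equals, up to an additive constant and an error $o(1)$,

$$\Phi(u)=a\cdot u-\tfrac14\rho\,(k*\psi)(u).$$

Since $\nabla k(v)=-4v\sqrt{k(v)}$, we have $\nabla\Phi(0)=a-\rho\int v\sqrt k\,\psi=0$. The function $k*\psi_0$ is $C^2$ and odd, so

$$\nabla^2\Phi(0)=\tfrac14\nu\rho\int\nabla k\,\nabla k^T,$$

which is positive definite. Thus $\Phi\ge\Phi(0)+3b$ on some sphere $|u|=\varrho$, with $b>0$. By continuity, the same $\psi$ gives a margin of $2b$ when it is centred at any $z$ in a small fixed neighbourhood of $y$.

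Let $B_z$ be the event that $X\ge X(z)+bh^3$ on the sphere of radius $\varrho h$ about $z$. If $\beta\to\infty$, then $\mathbb P_\psi(B_z)\to1$ by Lemma 3(c). Moreover,

$$\tfrac12\beta\rho\int\psi^2=\frac{|\nabla w(y)|^2}{2\varsigma^2}+O(\nu^2\beta).$$

For small $\nu$ and a small neighbourhood, Lemma 3(d) gives $\mathbb P(B_z)\ge h^{J(y)+\epsilon/2}$.

If $\beta$ is bounded, take instead $\varrho=2r(y)/h$ and $\nu$ large. The margin then grows linearly in $\nu$, so $\mathbb P_\psi(B_z)\ge\frac12$. Hence $\mathbb P(B_z)$ is bounded away from zero, and the same lower bound holds.

Choose order $h^{-d}$ points $z$ in the neighbourhood for which the balls $B(z,\varrho h+\bar R)$ are disjoint. The events $B_z$ are independent, so w.h.p. at least $h^{J(y)-d+\epsilon}$ of them occur. For a regular sample, each of them forces a local minimizer of $W$ in $B(z,\varrho h)$. By Lemma 1 this is the centre of a dominant set, which is contained in $B(z,\varrho h+\bar R)$. ∎

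### Proof of Theorem 2

The first two assertions are Lemma 4 and (8). Put $\mathcal K=\mathcal C\setminus U$, and assume that $p_0\in\mathcal K$, since otherwise there is nothing to prove. On $\mathcal K$ we have $J>1$, and hence $\nabla\rho\ne0$.

Fix $\delta>0$. By Lemma 8 with a large $\ell$, except with probability $\delta+o(1)$, the run visits fewer than $\ell/h$ sites before leaving $\mathcal K$. By Lemmas 6 and 7, there are $\epsilon'>0$ and $j'>1$ such that the stopped run visits a cube containing a point with $|Y|\le\epsilon' h^2$ with probability $O(h^{j'-1})=o(1)$.

Outside these events, $|\nabla W(\mu_t)|\ge\epsilon' h^2/2$ for as long as the run stays in $\mathcal K$. But $\liminf g_t=0$, so the run has a stationary accumulation point, at whose centre $\nabla W=0$. The run must therefore leave $\mathcal K$. Since it stays in $\mathcal C$, it enters $U$. ∎

### Proofs of Theorem 3 and Corollary 1

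*Part (a).* Let $\mathcal K\subset\mathcal C$ be a small closed ball about $p_0$ that contains no critical point. By Lemma 4, a run that leaves $\mathcal K$ first visits at least $\ell/h$ sites, for some fixed $\ell>0$. By Lemma 8, except with probability $\delta+o(1)$, it then reaches density $\lambda_2=\rho(p_0)+c_\delta\ell$ before leaving $\mathcal K$. As $\kappa=0$, Lemma 9 shows that this has probability $o(1)$. Both $\delta$ and the radius of $\mathcal K$ can be taken arbitrarily small.

*Part (b).* The point $y^*$ is the unique maximizer of $\rho$ on $\mathcal C$. Its Hessian is nonsingular, so on $\mathcal C$

$$\rho(y^*)-\rho(y)\asymp|y-y^*|^2,\qquad|\nabla\rho(y)|\asymp|y-y^*| . \tag{16}$$

For the lower bound, let $\varrho=c_0\min(1,\kappa^{-1/2})$, and set

$$\lambda_1=\rho(y^*)-2\varrho^2,\qquad\lambda_2=\rho(y^*)-\varrho^2,\qquad\mathcal K=\mathcal C\cap\{\rho\le\rho(y^*)-\varrho^2/2\}.$$

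By (16), the gradient condition of Lemma 9 holds with $\sigma\asymp\varrho$ and with $M$ independent of $\varrho$. For small $c_0$ we have $\lambda_1>\rho(p_0)$ and $\kappa\sigma^2<c_*$. The run stays in $\mathcal C$ and takes steps of length $o(1)$, so it cannot leave $\mathcal K$ without first reaching density $\lambda_2$. Hence w.h.p. it never reaches this density, and (16) gives $|\mu_t-y^*|\ge c\varrho$ for all $t$.

For the upper bound, allow $0<\kappa\le\infty$. By (16), the set $\mathcal C\cap\{J\le1\}$ lies within $C\kappa^{-1/2}$ of $y^*$. Apply Theorem 2 with $U$ the union of $\mathbb R^d\setminus\mathcal C$ and a slightly larger open ball about $y^*$. The run enters this ball, and afterwards its density falls by at most $o(1)$. By (16) again, for every $\epsilon>0$, w.h.p.

$$\limsup_{t\to\infty}|\mu_t-y^*|\le C\kappa^{-1/2}+\epsilon .$$

This completes part (b).

*Corollary 1.* For $\kappa=\infty$, the last bound gives convergence to $y^*$. For $0<\kappa<\infty$, part (b) rules it out. For $\kappa=0$, part (a) rules it out, because $p_0\ne y^*$ is not a critical point. ∎
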